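# Convergence rates of quantile-normalized maxima to the Fréchet law via a single test function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z_n$ be the maximum of $n$ positive i.i.d. random variables, divided by their quantile of order $1-1/n$. We bound the Kolmogorov distance from $Z_n$ to the Fréchet distribution $\mathcal F(\alpha)$ by a constant times the sum of $1/n$ and a weighted supremum, over sample sizes, of the errors in a single moment of order $b\in(0,\alpha)$. The constant is independent of the base distribution, and no regular variation or continuity is assumed. The moment can be replaced with any nonconstant, nondecreasing convex test function of growth $O(x^b)$. For regularly varying rates not faster than $1/n$, it follows that these moments, the Kolmogorov distance and, when $\alpha>1$, the Wasserstein distance satisfy the same bounds. Within a class of absolutely continuous functions of power growth, we characterize those which determine the rate by a Wiener-type condition. We also show that when $\alpha<1$ the smooth Hölder distance can converge more slowly, and we find its worst-case order under a polynomial Kolmogorov rate.

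## 1 Introduction

Consider i.i.d. positive random variables $(X_n)_{n\ge1}$ with distribution function $F$, tail $\bar F=1-F$ and left-continuous inverse $F^{\leftarrow}$, and set
$$
Z_n:=\frac1{a_n}\max(X_1,\dots,X_n),\qquad a_n:=F^{\leftarrow}(1-1/n),\qquad n\ge2. \tag{1.1}
$$
Let $Z$ have the Fréchet distribution $\mathcal F(\alpha)$, so that $\mathbb P(Z\le x)=\exp(-x^{-\alpha})$ for $x>0$. By Gnedenko's theorem, $Z_n$ converges in law to $Z$ exactly when $\bar F$ is regularly varying with index $-\alpha$, written $\bar F\in\mathrm{RV}_{-\alpha}$. The moments of order $b\in(0,\alpha)$ then converge as well [Pic68].

Rates in the Kolmogorov distance $\mathrm d_K$, and their relation to remainder terms in regular variation, were studied in [Smi82, OR88, dHR96]. Rates for moments and similar functionals appear in [SMT11, PN12], and Wasserstein bounds in [BDV21, MPS25].

Recently, Costacèque and Privault [CP26] used Stein's method to treat four kinds of functionals together: $\mathrm d_K$, the Wasserstein distance $\mathrm d_W$, moments, and a smooth Hölder distance $\mathrm d_{W_b}$. They bound the first three by $C(1/n+|A(a_n)|)$ when $F$ is continuous and $\bar F$ is second-order regularly varying, with auxiliary function $A$ and a negative second-order parameter. The fourth is handled under assumptions on a density. In their absolutely continuous examples with a polynomial rate, the four bounds have the same order.

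We ask whether this agreement is forced. *Can a moment of $Z_n$ converge faster than the law of $Z_n$? More generally, which single test functions determine the rate of convergence?* For arbitrary sequences of random variables, one moment gives no control of the law, and a Wasserstein bound $\varepsilon$ only gives a Kolmogorov bound of order $\sqrt\varepsilon$.

For the sequence (1.1) there is no such loss. Theorem 3.1 shows in particular that for $0<b<\alpha$,
$$
\mathrm d_K(Z_n,Z)\le C_{\alpha,b}\Big(\frac1n+\sup_{m\ge2}\min\Big(1,\frac mn\Big)\Big|\mathbb E[Z_m^b]-\Gamma\Big(1-\frac b\alpha\Big)\Big|\Big), \tag{1.2}
$$
for every $n\ge2$ and every distribution $F$ on $(0,\infty)$. The theorem is two-sided, and covers $\mathrm d_W$ when $\alpha>1$. It applies to every nonconstant, nondecreasing test function which is convex in $\log x$ and $O(1+x^b)$. The constant comes from a compactness argument and is not explicit.

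Theorem 3.3 shows that second-order regular variation is necessary and sufficient for the error in one such test function to have regularly varying asymptotics slower than $1/n$.

Theorem 4.1 considers absolutely continuous test functions of power growth. Such a function $h$ determines the rate within the domain of attraction if and only if
$$
\mathbb E[Zh'(Z)]\ne0\quad\text{and}\quad \mathbb E\Big[Zh'(Z)\frac{1-Z^{-\alpha s}}s\Big]\neq0\ \text{ for }0\le\operatorname{Re}s\le1 .
$$
For instance, $\log(1+x)$ determines the rate, while $\log x$ does not.

The fourth functional of [CP26] behaves differently. For $\alpha\le1$ and $r\in(0,1]$, Theorem 4.3 shows that a Kolmogorov rate $n^{-r}$ always carries over to $\mathrm d_{W_b}$ if and only if $\alpha(1+r)>1$.

These results are of Mercerian type. For powers, the qualitative fact that convergence of one moment implies regular variation is essentially the Drasin–Shea theorem [DS76], [BGT87, Chapter 5]. Mercerian theorems with remainder for linear transforms are given in [BT80, OW88]. Here the transform is in general nonlinear, and the estimate (1.2) is uniform over all distributions. Analogous questions for normal approximation lead to Hall's rate-determining sets [Hal83] and to the optimal fourth moment theorem [NP15].

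Our proofs borrow four classical tools: the quantile coupling, as in [BDV21]; rescaling at peaks, as in [DS76]; inversion in a weighted Wiener algebra; and the extremal argument behind the Choquet–Deny lemma [Fel71, Section XI.2].

Section 2 fixes the notation. Section 3 deals with convex test functions. Section 4 contains the classification of test functions and the results on the Hölder distance.

## 2 Preliminaries and notation

Throughout, $F(0)=0$, $\alpha>0$, $\gamma:=1/\alpha$, and $Z_n$ is given by (1.1).

### 2.1 Distances and test functions

We write
$$
\Delta_n(h):=\mathbb E[h(Z_n)]-\mathbb E[h(Z)].
$$
The distances $\mathrm d_{K,n}:=\mathrm d_K(Z_n,Z)$ and $\mathrm d_{W,n}:=\mathrm d_W(Z_n,Z)$ are the suprema of $|\Delta_n(h)|$ over indicators of half-lines and over $1$-Lipschitz functions, respectively. For $0<b<\alpha\le1$, the distance $\mathrm d_{W_b}$ is defined in the same way from the class
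$$
\mathcal H_b:=\{h:\mathbb R_+\to\mathbb R,\ |h(x)-h(y)|\le\chi(|x-y|)\},\qquad \chi(t):=\min(t,t^b).
$$

Given $h:(0,\infty)\to\mathbb R$, let $H(v):=h(e^v)$. We use two classes of test functions.

- $\mathscr T_\alpha$ consists of the locally absolutely continuous $h$ such that $x|h'(x)|\le C(x^b+x^{-B})$ a.e., for some $b\in(0,\alpha)$ and $B,C>0$. It contains the class $\mathscr F_\alpha$ of [CP26].
- $\mathscr C_\alpha$ consists of the nonconstant $h$ such that $H$ is convex and nondecreasing, and $|h(x)|\le C(1+x^b)$ for some $b\in(0,\alpha)$.

For $h\in\mathscr C_\alpha$ we have $0\le H'(v)\le H(v+1)-H(v)$, so $\mathscr C_\alpha\subset\mathscr T_\alpha$. The class $\mathscr C_\alpha$ contains $x^b$ for $0<b<\alpha$, the function $\log(1+x)$, and, when $\alpha>1$, the functions $(x-t)_+$.

For $s\in\mathbb C$, let $e_s(x):=\int_0^xe^{-su}\,\mathrm du$. For $h\in\mathscr T_\alpha$, define
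$$
\kappa_h:=\mathbb E[Zh'(Z)],\qquad K_h(s):=\mathbb E\big[Zh'(Z)\,e_s(\alpha\log Z)\big]. \tag{2.1}
$$
Our Wiener-type condition is
$$
\kappa_h\ne0\quad\text{and}\quad K_h(s)\ne0\ \text{ for }0\le\operatorname{Re}s\le1. \tag{2.2}
$$

### 2.2 Rates and second-order regular variation

Since $\mathbb P(Z_n<1)\le(1-1/n)^n$, we always have $\mathrm d_{K,n}\ge e^{-1}-(1-1/n)^n$, which is of order $1/n$. We therefore consider only rates that are not faster than $1/n$.

The *envelope* of a sequence $(u_m)_{m\ge2}$, with possibly infinite values, is
$$
u_n^*:=\frac1n+\sup_{m\ge2}\min\Big(1,\frac mn\Big)\min(1,|u_m|). \tag{2.3}
$$
The sequence $u_n^*$ is nonincreasing and $nu_n^*$ is nondecreasing. Hence $(u^*)^*\le2u^*$.

For $\theta>0$ we use the weight
$$
w(x):=\max\big(e^{\theta x},e^{-(1+\theta)x}\big),\qquad\text{which satisfies } 1\le w(x+y)\le w(x)w(y). \tag{2.4}
$$
A positive sequence $\varepsilon_n\to0$ is an *admissible rate* if $\inf_nn\varepsilon_n>0$ and, for every $\theta>0$, there is $C_\theta$ such that $\varepsilon_m\le C_\theta\,\varepsilon_nw(\log(m/n))$ for all $m,n\ge2$. The last condition holds for envelopes. By Potter's bounds, it also holds for regularly varying sequences with index in $[-1,0]$.

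For $\rho\le0$, we write $\bar F\in2\mathrm{RV}_{-\alpha,\rho}$ if there is an auxiliary function $A(t)\to0$, ultimately of constant sign, such that
$$
\lim_{t\to\infty}\frac1{A(t)}\Big(\frac{\bar F(tx)}{\bar F(t)}-x^{-\alpha}\Big)=x^{-\alpha}e_{-\rho}(\log x),\qquad x>0.
$$
Let $U(t):=F^{\leftarrow}(1-1/t)$, and let $\lambda(t)\to0$ have constant sign, with $|\lambda|\in\mathrm{RV}_{-r}$ for some $r\ge0$. By [dHF06, Theorem 2.3.9], we have $\bar F\in2\mathrm{RV}_{-\alpha,-r\alpha}$ with $A(a_n)\sim\alpha^2\lambda(n)$ if and only if
$$
\lim_{t\to\infty}\frac{\log U(te^x)-\log U(t)-\gamma x}{\lambda(t)}=e_r(x)\quad\text{locally uniformly in }x. \tag{2.5}
$$

### 2.3 Quantile coupling

Let $\xi$ have the Gumbel distribution function $\Lambda(x):=\exp(-e^{-x})$, with density $p$. Define
$$
V(y):=\log F^{\leftarrow}(\Lambda(y)),\qquad\phi(y):=V(y)-\gamma y,\qquad\omega(y):=\sup_{0\le x\le1}|\phi(y+x)-\phi(y)|.
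$$
Every nondecreasing, left-continuous $V:\mathbb R\to\mathbb R$ arises from some $F$. By the uniform convergence theorem, $\bar F\in\mathrm{RV}_{-\alpha}$ if and only if $\omega(y)\to0$ as $y\to+\infty$. We denote by $\mathscr D_\alpha$ the set of such $F$ whose negative moments are all finite. This moment condition is only used for test functions that are unbounded near $0$.

Let $\ell_n:=\Lambda^{-1}(1-1/n)\in(\log(n-1),\log n)$. Then $a_n=e^{V(\ell_n)}$, and $\max(X_1,\dots,X_n)$ has the law of $e^{V(\log n+\xi)}$. We may thus take
$$
Z=e^{\gamma\xi},\qquad Z_n=e^{\gamma\xi+R_n(\xi)},\qquad R_n(x):=\phi(\log n+x)-\phi(\ell_n)+\gamma(\log n-\ell_n). \tag{2.6}
$$
With $k(x):=H'(\gamma x)p(x)$, the definitions (2.1) read $\kappa_h=\int k$ and $K_h(s)=\int ke_s$.

From now on, $\theta\in(0,\min(1,\gamma))$ satisfies $b(\gamma+\theta)+\theta<1$ for the exponent $b$ of the test function in use. When $\alpha>1$, we also require this for $b=1$. Constants $c,C$ may depend on $\alpha$, $\theta$ and the test function, but not on $F$ or $n$. Constants written $C_F$, or hidden in $O(\cdot)$ and $\asymp$, may also depend on $F$ and on the rate.

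Summing over unit intervals gives, for $z\in\mathbb R$ and $\lambda>0$,
$$
\omega(z+\cdot)\le\lambda w\quad\Longrightarrow\quad|\phi(z+\cdot)-\phi(z)|\le C\lambda w. \tag{2.7}
$$

We call $F$ *$\eta$-flat* if $\omega\le\eta$ on $\mathbb R$. If $F$ is $\theta$-flat, then $|R_n(x)|\le C+\theta|x|$. For $h\in\mathscr T_\alpha$ this yields
$$
|H(\gamma x+R_n(x))-H(\gamma x)|\le G(x)|R_n(x)|,\qquad|H'(\gamma x)|\le G(x)\ \text{ a.e.}, \tag{2.8}
$$
where $G(x):=C(e^{b(\gamma x+\theta|x|)}+e^{-B(\gamma x-\theta|x|)})$. The choice of $\theta$ ensures that $\mathbb E[G(\xi)w(\xi)]<\infty$. In particular $k\in L^1(w):=L^1(\mathbb R,w(x)\,\mathrm dx)$, and $|\Delta_n(h)|\le C$ for all $\theta$-flat $F$.

## 3 Bounds using a single convex test function

### 3.1 Main results

Our first result compares the envelopes (2.3) of the different errors. It contains (1.2).

**Theorem 3.1.** *Let $h\in\mathscr C_\alpha$. There exists $C>0$, depending only on $\alpha$ and $h$, such that for every distribution $F$ on $(0,\infty)$ and every $n\ge2$,*
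$$
C^{-1}\Delta_n^*(h)\le\mathrm d_{K,n}^*\le C\Delta_n^*(h).
$$
*When $\alpha>1$, the same inequalities hold with $\mathrm d_{W,n}^*$ in place of $\mathrm d_{K,n}^*$.*

The asymptotic version allows all admissible rates.

**Theorem 3.2.** *Let $h\in\mathscr C_\alpha$, let $F$ be any distribution on $(0,\infty)$, and let $(\varepsilon_n)$ be an admissible rate. The following are equivalent:*

*(i) $\Delta_n(h)=O(\varepsilon_n)$;*

*(ii) $\mathrm d_K(Z_n,Z)=O(\varepsilon_n)$;*

*(iii) $\omega(\log t)=O(\varepsilon_{\lfloor t\rfloor})$ as $t\to\infty$.*

*When $\alpha>1$, they are also equivalent to $\mathrm d_W(Z_n,Z)=O(\varepsilon_n)$.*

Exact asymptotics for one test function characterize second-order regular variation. Note that $K_h>0$ on $[0,1]$ for $h\in\mathscr C_\alpha$, by Lemma 3.8 below.

**Theorem 3.3.** *Let $h\in\mathscr C_\alpha$, let $r\in[0,1]$, and let $F$ be any distribution on $(0,\infty)$. Let $\lambda$ be a function of constant sign such that $|\lambda|\in\mathrm{RV}_{-r}$, $\lambda(t)\to0$ and $t|\lambda(t)|\to\infty$. Then*
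$$
\Delta_n(h)\sim K_h(r)\lambda(n)
$$
*if and only if $\bar F\in2\mathrm{RV}_{-\alpha,-r\alpha}$ with $A(a_n)\sim\alpha^2\lambda(n)$.*

**Remark 3.4.** One sample size does not suffice in Theorem 3.1. Fix $n$, and let $X_1$ take the values $1$ and $t>1$ with probabilities $1-1/n$ and $1/n$. A suitable $t$ gives $\mathbb E[Z_n^b]=\mathbb E[Z^b]$, whereas $\mathrm d_{K,n}\ge1/4$. The quantile normalization is also essential; see Remark 4.4.

**Example 3.5.**

1. *Second-order regular variation.* Let $\bar F\in2\mathrm{RV}_{-\alpha,\rho}$ with $\rho\le0$. Then $\varepsilon_n:=1/n+|A(a_n)|$ is admissible, and (2.5) gives condition (iii) of Theorem 3.2. The rate $O(\varepsilon_n)$ of [CP26, Corollaries 3.2–3.3 and Theorem 3.4] therefore holds without continuity of $F$, and also for $\rho=0$.

2. *Discrete Hall–Weiss distribution.* In [CP26, Example 3.5] one has $\bar F\in2\mathrm{RV}_{-\alpha,-\beta}$ with $\beta<1<\alpha$ and $|A(a_n)|\asymp n^{-\beta/\alpha}$. The Wasserstein bound obtained there is $O(n^{-(1-1/\delta)\beta/\alpha})$ for $1<\delta<\alpha$. Theorems 3.2 and 3.3, applied to $h(x)=x$, give the exact order $\mathrm d_{W,n}\asymp n^{-\beta/\alpha}$.

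### 3.2 Auxiliary results

We first show how to discard the lower part of $F$. For $N\ge1$, the *flattening of $F$ at $N$* is the distribution $\tilde F$ associated with
$$
\tilde\phi(y):=\phi(\max(y,\log N)).
$$
Objects attached to $\tilde F$ carry a tilde, and we use the same $\xi$ in (2.6).

**Lemma 3.6.** *Assume that $\omega\le\eta\le\theta$ on $[\log N,\infty)$. Then $\tilde F$ is $\eta$-flat, and for $n\ge N+1$,*
$$
\mathbb P(\tilde Z_n\ne Z_n)\le\frac Nn,\qquad\mathbb E|h(\tilde Z_n)-h(Z_n)|\le\frac{2N}n\sup_{(0,1]}|h|.
$$
*If $F\in\mathscr D_\alpha$, the last expectation is $O(1/n)$ for every $h\in\mathscr T_\alpha$.*

*Proof.* For $y<\log N$ we have $\tilde\omega(y)\le\omega(\log N)$, which gives flatness. If $n\ge N+1$, then $\ell_n>\log N$. Hence $\tilde Z_n=Z_n$ outside the event $\{\log n+\xi<\log N\}$. This event has probability $e^{-n/N}\le N/n$, and on it both variables lie in $(0,1]$.

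For the last claim, use $|h(x)|\le Cx^{-B}$ on $(0,1]$. Both $F$ and $\tilde F$ have a finite moment of order $-2B$, so the Cauchy–Schwarz inequality gives the bound $C_Fa_n^Be^{-n/(2N)}$. Since $a_n$ grows polynomially, this is $O(1/n)$. ∎

The next lemma relates $\omega$ to the distances. It is a uniform version of standard coupling estimates.

**Lemma 3.7.**

*(i) Let $F$ be $\theta$-flat, and assume that $\omega(\log n+\cdot)\le\lambda w$ for some $\lambda\ge1/n$. Then $\mathrm d_{K,n}\le C\lambda$, and $\mathbb E|h(Z_n)-h(Z)|\le C\lambda$ for $h\in\mathscr T_\alpha$. In particular, $\mathrm d_{W,n}\le C\lambda$ when $\alpha>1$.*

*(ii) For any $F$, if $\mathrm d_{K,n}\le c$, then $\omega\le C\,\mathrm d_{K,n}$ on $[\log n,\log n+1]$.*

*Proof.* The function $T(x):=\gamma x+R_n(x)$ is nondecreasing, and
$$
\mathrm d_{K,n}=\sup_x|\mathbb P(T(\xi)\le\gamma x)-\Lambda(x)|.
$$

(i) By (2.6) and (2.7), we have $|R_n|\le C_0\lambda w$. The bound for $h$ follows from (2.8).

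Let $\mu:=2e^2C_0\lambda/\gamma$. We may assume that $\mu<1$, so that $I:=\{x:\mu w(x)\le1\}$ is a nonempty compact interval. For $x\in I$ and $u:=\mu w(x)$, inequality (2.4) gives $|R_n(x\pm u)|\le\gamma u/2$. Thus $T(x-u)<\gamma x<T(x+u)$, and
$$
|\mathbb P(T(\xi)\le\gamma x)-\Lambda(x)|\le\mu w(x)\sup_{|v|\le1}p(x+v)\le C\mu.
$$
Outside $I$, monotonicity gives the same bound with the additional term $\mathbb P(\xi\notin I)\le\mu\,\mathbb E[w(\xi)]$.

(ii) Let $d:=\mathrm d_{K,n}>0$ and $u:=2d/\min_{[-1,3]}p$. Then $u\le1$ if $c$ is small. Let $x\in[0,2]$. If $T(x)>\gamma(x+u)$, then
$$
\mathbb P(T(\xi)\le\gamma(x+u))\le\Lambda(x)<\Lambda(x+u)-d,
$$
which is impossible. The inequality $T(x)\le\gamma(x-u)$ is excluded in the same way. Hence $|R_n|\le\gamma u$ on $[0,2]$, and $\omega\le2\gamma u$ on $[\log n,\log n+1]$. ∎

**Lemma 3.8.** *Every $h\in\mathscr C_\alpha$ satisfies (2.2), and $K_h>0$ on $[0,1]$.*

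*Proof.* The function $H$ is nonconstant and bounded below, so it is not affine. Thus $H'$ is nonnegative, nondecreasing and nonconstant, and $\kappa_h>0$.

Let $\hat k(s):=\mathbb E[H'(\gamma\xi)e^{-s\xi}]$, so that $sK_h(s)=\kappa_h-\hat k(s)$. Chebyshev's covariance inequality gives
$$
\hat k(1)<\kappa_h\,\mathbb E[e^{-\xi}]=\kappa_h=\hat k(0).
$$
By convexity, $\hat k(r)<\kappa_h$ for $r\in(0,1]$, and $K_h(0)=-\hat k'(0)>0$. Finally, for $r\in[0,1]$ and $\tau\ne0$, we have $|\hat k(r+i\tau)|<\hat k(r)\le\kappa_h$. ∎

The linearization of $\Delta_n(h)$ involves the operator
$$
L\psi(y):=\int_{\mathbb R}k(x)\big(\psi(y+x)-\psi(y)\big)\,\mathrm dx,\qquad\text{for which } Le_r(y)=K_h(r)e^{-ry},\quad r\in[0,1].
$$
We use the following form of the Wiener–Gelfand theorem [GRS64, §18]. An element $\nu=\kappa\delta_0+f$ of the convolution algebra $\mathbb C\delta_0\oplus L^1(w)$ is invertible if $\kappa\ne0$ and $\int e^{-sx}\nu(\mathrm dx)\ne0$ for $-\theta\le\operatorname{Re}s\le1+\theta$.

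**Lemma 3.9.** *Let $h\in\mathscr T_\alpha$ satisfy (2.2). If $\theta$ is small enough, every continuous function $\psi$ such that $\psi/w$ is bounded and $L\psi=0$ is constant.*

*Proof.* Let $k_1(x):=\int_x^\infty k$ for $x>0$, and $k_1(x):=-\int_{-\infty}^xk$ for $x<0$. By Fubini's theorem, $k_1\in L^1(w)$ and $\int k_1(x)e^{-sx}\,\mathrm dx=K_h(s)$. Hence the transform of
$$
\nu:=\kappa_h\delta_0+k_1-k
$$
is $(1+s)K_h(s)$. It is continuous on the strip $-\theta\le\operatorname{Re}s\le1+\theta$, and by the Riemann–Lebesgue lemma it tends to $\kappa_h$ at infinity in that strip. By (2.2), it has no zero in the strip once $\theta$ is reduced. Then $\nu$ is invertible.

The algebra acts on continuous functions of growth $O(w)$ by $\nu\star g(y):=\int g(y+x)\,\nu(\mathrm dx)$. Fix $t>0$ and let $g:=\psi(\cdot+t)-\psi$. Then $(\kappa_h\delta_0-k)\star g=-Lg=0$, and
$$
k_1\star g(y)=\int_{\mathbb R}k(u)\int_0^ug(y+x)\,\mathrm dx\,\mathrm du=\int_0^tL\psi(y+v)\,\mathrm dv=0.
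$$
Thus $\nu\star g=0$, which gives $g=0$. ∎

Whenever (2.2) holds, we take $\theta$ as in Lemma 3.9. Below, an index $j$ marks objects attached to a distribution $F_j$.

**Lemma 3.10.** *Let $h\in\mathscr T_\alpha$, and let the $F_j$ be $\theta$-flat. Let $z_j\in\mathbb R$ and $\lambda_j\ne0$ satisfy $\lambda_j\to0$ and $e^{-z_j}=o(|\lambda_j|)$. Assume that the functions*
$$
\psi_j(x):=\frac{\phi_j(z_j+x)-\phi_j(z_j)}{\lambda_j}
$$
*satisfy $\sup_j\|\psi_j/w\|_\infty<\infty$.*

*(i) If the $n_j$ are integers with $\log n_j-z_j\to x\in\mathbb R$, then*
$$
\frac{\Delta^{(j)}_{n_j}(h)}{\lambda_j}=\int_{\mathbb R}k(u)\psi_j(x+u)\,\mathrm du-\kappa_h\psi_j(\ell_{n_j}-z_j)+o(1). \tag{3.1}
$$

*(ii) Assume (2.2). Suppose that, for some $a\in\mathbb R$ and $r\in[0,1]$, the left-hand side of (3.1) tends to $ae^{-rx}$ for all $x$ and all such $(n_j)$. Then $\psi_j\to ae_r/K_h(r)$ locally uniformly.*

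*Proof.* (i) Since $1/n_j=o(|\lambda_j|)$, formula (2.6) gives
$$
\frac{R^{(j)}_{n_j}(u)}{\lambda_j}=\psi_j(\log n_j-z_j+u)-\psi_j(\ell_{n_j}-z_j)+o(1),
$$
where the $o(1)$ term does not depend on $u$. This is bounded by a fixed multiple of $w(u)$. As $H$ is differentiable a.e., (2.8) and dominated convergence yield
$$
\Delta^{(j)}_{n_j}(h)=\int_{\mathbb R} k(u)R^{(j)}_{n_j}(u)\,\mathrm du+o(|\lambda_j|).
$$
By continuity of translations in $L^1(w)$, we can replace $\log n_j-z_j$ with $x$ in the integral.

(ii) From any subsequence, extract a further one along which $\psi_j/w$ converges weak-$*$ in $L^\infty$, say to $\psi_\infty/w$. Define the continuous function
$$
\psi(x):=\frac1{\kappa_h}\Big(\int_{\mathbb R}k(u)\psi_\infty(x+u)\,\mathrm du-ae^{-rx}\Big).
$$
By (3.1), $\psi_j(\ell_{n_j}-z_j)\to\psi(x)$ whenever $\log n_j-z_j\to x$.

Now let $x_j\to x$ be arbitrary, and choose $n_j$ with $\ell_{n_j}\le z_j+x_j<\ell_{n_j+1}$. Since $V_j$ is nondecreasing and $\ell_{n_j+1}-\ell_{n_j}=o(|\lambda_j|)$, we have
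$$
\psi_j(\ell_{n_j}-z_j)-o(1)\le\psi_j(x_j)\le\psi_j(\ell_{n_j+1}-z_j)+o(1).
$$
Thus $\psi_j(x_j)\to\psi(x)$, which means that $\psi_j\to\psi$ locally uniformly.

It follows that $\psi=\psi_\infty$ a.e., that $\psi(0)=0$, and that $L\psi(x)=ae^{-rx}$. Lemma 3.9, applied to $\psi-ae_r/K_h(r)$, identifies the limit. ∎

We can now prove the main estimate for flat distributions. Set
$$
D(y):=e^{-y}+\sup_{m\ge2}\frac{|\Delta_m(h)|}{w(\log m-y)},\qquad\text{so that }D(y+x)\le D(y)w(x). \tag{3.2}
$$

**Proposition 3.11.** *Let $h\in\mathscr T_\alpha$ satisfy (2.2). There exist $\eta\in(0,\theta]$ and $C>0$ such that $\omega\le CD$ on $\mathbb R$ for every $\eta$-flat $F$.*

*Proof.* Otherwise, for all large $j$ there are a $(1/j)$-flat $F_j$ and a point $y_j$ with $\omega_j(y_j)>jD_j(y_j)$. Choose $z_j$ such that
$$
\frac{\omega_j(z_j)}{w(z_j-y_j)}\ge\frac12\sup_{z\in\mathbb R}\frac{\omega_j(z)}{w(z-y_j)},
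$$
and let $\lambda_j:=\omega_j(z_j)\in(0,1/j]$. By (2.4), we have $\omega_j(z_j+\cdot)\le2\lambda_jw$, so (2.7) gives $|\psi_j|\le Cw$. Moreover,
$$
D_j(z_j)\le D_j(y_j)w(z_j-y_j)\le\frac1j\,\omega_j(y_j)w(z_j-y_j)\le\frac{2\lambda_j}j.
$$
Hence $e^{-z_j}=o(\lambda_j)$, and $\Delta^{(j)}_{n_j}(h)=o(\lambda_j)$ whenever $\log n_j-z_j$ is bounded. Lemma 3.10-(ii) with $a=0$ shows that $\psi_j\to0$ locally uniformly. This contradicts $\sup_{[0,1]}|\psi_j|=1$. ∎

For convex test functions, the required flatness follows from the smallness of the errors.

**Proposition 3.12.** *Let $h\in\mathscr C_\alpha$ and $\eta>0$. There exists $\delta\in(0,1)$ such that, for every $F$ and every real $N\ge2$,*
$$
\sup_{m\ge N}|\Delta_m(h)|\le\delta\quad\Longrightarrow\quad\omega\le\eta\ \text{ on }[\log(N/\delta),\infty).
$$

*Proof.* We may assume that $\inf H=0$. By convexity, $H$ is then strictly increasing where it is positive, and it tends to infinity at $+\infty$.

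The function $J(\sigma):=\mathbb E[H(\sigma\xi)]\in[0,\infty]$ is convex on $[0,\infty)$. Since $H$ is not affine and $\mathbb E[\xi]>0$, Jensen's inequality gives $J(\sigma)>H(\sigma\mathbb E[\xi])\ge J(0)$ for $\sigma>0$. Therefore $0<J(\gamma)<\infty$, and
$$
J(\sigma)-J(\gamma)\ \text{ has the sign of }\ \sigma-\gamma,\qquad\sigma\ge0. \tag{3.3}
$$

Suppose that the proposition fails. Then there are $F_j$, $N_j\ge2$ and $z_j\ge\log(jN_j)$ such that $\omega_j(z_j)>\eta$, while $|\Delta_m^{(j)}(h)|\le1/j$ for $m\ge N_j$. Put
$$
s_j:=\log(j^{1/3}N_j),\qquad t_j:=\log(j^{2/3}N_j).
$$
Then $s_j$, $t_j-s_j$ and $z_j-t_j$ all tend to infinity. We take $j$ large throughout.

*(i) Bounded increments.* Given $y\ge s_j$, choose $m$ with $\ell_m\le y<\ell_{m+1}$. Then $m\ge N_j$ and $\log m\ge y-\beta_j$, where $\beta_j:=1/(e^{s_j}-1)\to0$. Since $V_j$ and $H$ are nondecreasing,
$$
\mathbb E\big[H(V_j(y+\xi-\beta_j)-V_j(y))\big]\le J(\gamma)+\frac1j,\qquad y\ge s_j. \tag{3.4}
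$$
Restricting the expectation to $\{\xi\ge2\}$ gives $V_j(y+1)-V_j(y)\le C_1$ for $y\ge s_j$.

*(ii) A bound on the slope.* Fix $\gamma'\in(\gamma,1/b)$. We claim that there is $T\ge1$ such that, for all large $j$,
$$
V_j(y+T)-V_j(y)\le\gamma'T,\qquad y\ge t_j.
$$
If not, then along a subsequence there are integers $T_j\to\infty$ and points $u_j\ge t_j$ such that
$$
\frac{V_j(u_j+T_j)-V_j(u_j)}{T_j}\to\sigma\in[\gamma',C_1].
$$
By step (i), we have, locally uniformly in $x$,
$$
\frac1{T_j}\int_{u_j}^{u_j+T_j}\big(V_j(y+x)-V_j(y)\big)\,\mathrm dy=\int_0^x\frac{V_j(u_j+T_j+v)-V_j(u_j+v)}{T_j}\,\mathrm dv\to\sigma x.
$$
Average (3.4) over $y\in[u_j,u_j+T_j]$, and apply Jensen's inequality and Fatou's lemma. This gives $J(\sigma)\le J(\gamma)$, contradicting (3.3).

*(iii) A limit equation.* By Helly's theorem, a subsequence of $Q_j:=V_j(z_j+\cdot)-V_j(z_j)$ converges pointwise to a function $Q$ with $Q(0)=0$ and
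$$
0\le Q(y+x)-Q(y)\le\gamma'(T+x),\qquad y\in\mathbb R,\ x\ge0. \tag{3.5}
$$
Let $y$ be a continuity point of $Q$, and take integers $n_j$ with $\log n_j-z_j\to y$. Then
$$
\mathbb E\big[H\big(Q_j(\log n_j-z_j+\xi)-Q_j(\ell_{n_j}-z_j)\big)\big]=J(\gamma)+\Delta^{(j)}_{n_j}(h)\to J(\gamma).
$$
By step (ii), the integrands are bounded by a multiple of $1+e^{b\gamma'\xi}$, which is integrable. Hence
$$
\mathbb E\big[H(Q(y+\xi)-Q(y))\big]=J(\gamma). \tag{3.6}
$$

For arbitrary $y$, approach $y$ from both sides through continuity points. We find that the function $a\mapsto\mathbb E[H(Q(y+\xi)-a)]$ equals $J(\gamma)$ at both $Q(y-)$ and $Q(y+)$. This function is convex and decreases to $0$, so it takes the value $J(\gamma)>0$ only once. Thus $Q$ is continuous, (3.6) holds for all $y$, and $Q_j\to Q$ locally uniformly.

Let $\mathcal S$ be the set of continuous functions that vanish at $0$ and satisfy (3.5) and (3.6) for all $y$. It is invariant under the shifts $Q\mapsto Q(y+\cdot)-Q(y)$. The argument just given also shows that $\mathcal S$ is compact for locally uniform convergence.

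*(iv) Uniqueness.* Fix $t>0$. Let $Q\in\mathcal S$ either maximize or minimize $Q(t)$ over $\mathcal S$, and write $Q(t)=\sigma t$. By shift invariance, the function
$$
q(y):=Q(y+t)-Q(y)-\sigma t
$$
does not change sign. Comparing (3.6) at $y=t$ and at $y=0$ gives
$$
\mathbb E[H(Q(\xi)+q(\xi))]=\mathbb E[H(Q(\xi))].
$$
By monotonicity and continuity, $H(Q+q)=H(Q)$ on $\mathbb R$. Since $J(\gamma)>0$, we have $H(Q(x))>0$ for all large $x$. Hence $q(x)=0$ for all large $x$.

Shifting $Q$ by large multiples of $t$ and passing to the limit, we obtain an element of $\mathcal S$ of the form $\sigma x+P(x)$, where $P$ is continuous and periodic. At a maximum point of $P$, equation (3.6) gives $J(\gamma)\le J(\sigma)$. At a minimum point it gives $J(\gamma)\ge J(\sigma)$. By (3.3), $\sigma=\gamma$.

Therefore every $Q\in\mathcal S$ satisfies $Q(t)=\gamma t$ for all $t>0$. By step (iii), $\omega_j(z_j)\to0$ along a subsequence, which is a contradiction. ∎

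### 3.3 Proofs of the main results

#### 3.3.1 Proof of Theorem 3.1

Let $\varepsilon$ denote either $\Delta_n^*(h)$ or $\mathrm d_{K,n}^*$. We claim that if $\varepsilon\le c$, there is $N\le\min(n/2,Cn\varepsilon)$ such that the flattening of $F$ at $N$ is $\theta$-flat and
$$
\tilde\omega(\log n+\cdot)\le C\varepsilon w. \tag{3.7}
$$

*The case $\varepsilon=\Delta_n^*(h)$.* By Lemma 3.8, Proposition 3.11 applies and provides $\eta$. Let $\delta$ be given by Proposition 3.12. Assume that $\varepsilon\le\delta^2/4$, and put $N:=2n\varepsilon/\delta^2\le n/2$. Then $\delta N\ge2$, and (2.3) gives
$$
|\Delta_m(h)|\le\varepsilon\max(1,n/m)\le\delta,\qquad m\ge\delta N.
$$
By Proposition 3.12 and Lemma 3.6, the distribution $\tilde F$ is $\eta$-flat, and $|\tilde\Delta_m(h)|\le|\Delta_m(h)|+CN/m$ for $m\ge N+1$. For $m<N+1$ we use $|\tilde\Delta_m(h)|\le C\le 2CN/m$. In all cases,
$$
|\tilde\Delta_m(h)|\le C\varepsilon\max(1,n/m)\le C\varepsilon\,w(\log(m/n)).
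$$
Thus $\tilde D(\log n)\le C\varepsilon$, and (3.7) follows from Proposition 3.11 and (3.2).

*The case $\varepsilon=\mathrm d_{K,n}^*$.* Let $\delta\le1/2$ be a small constant, assume that $\varepsilon\le\delta/4$, and put $N:=\lceil n\varepsilon/\delta\rceil\le n/2$. For $m\ge N$ we have $\mathrm d_{K,m}\le\varepsilon\max(1,n/m)\le\delta$. Lemma 3.7-(ii), applied with $m=\lfloor e^y\rfloor$, gives
$$
\omega(y)\le C\varepsilon\max(1,ne^{-y})\le C\delta\le\theta,\qquad y\ge\log N.
$$
Since $\tilde\omega(y)\le\omega(\log N)$ for $y<\log N$, inequality (3.7) follows. This proves the claim.

In either case, (3.7) and Lemmas 3.6 and 3.7-(i) bound $\mathrm d_{K,n}$, $|\Delta_n(h)|$ and, when $\alpha>1$, $\mathrm d_{W,n}$ by $C\varepsilon$. Once these three quantities are truncated at $1$, the bounds hold trivially for $\varepsilon>c$ as well.

Taking envelopes and using $(u^*)^*\le2u^*$ gives all the stated inequalities except the lower bound on $\mathrm d_{W,n}^*$. For that one, note that the identity function belongs to $\mathscr C_\alpha$ when $\alpha>1$. Hence
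$$
\Delta_n^*(h)\le C\,\mathrm d_{K,n}^*\le C'\Delta_n^*(\mathrm{id})\le C'\mathrm d_{W,n}^*.\qquad∎
$$

#### 3.3.2 Proof of Theorem 3.2

The implication (ii)$\Rightarrow$(iii) is Lemma 3.7-(ii).

Assume (i). Proposition 3.12 shows that $\omega(y)\to0$ as $y\to\infty$. By Lemma 3.6, we may flatten $F$ so that it becomes $\eta$-flat, with $\eta$ as in Proposition 3.11. This changes $\Delta_n(h)$ by $O(1/n)$ and leaves $\omega$ unchanged near $+\infty$. Admissibility then gives $D(\log n)=O(\varepsilon_n)$, and (iii) follows from Proposition 3.11 and (3.2).

Assume (iii). By Lemma 3.6 again, we may suppose that $F$ is $\theta$-flat. Then
$$
\omega(\log n+x)\le C_F\,\varepsilon_nw(x),\qquad n\ge2,\ x\in\mathbb R. \tag{3.8}
$$
Indeed, when $ne^x\ge2$ this follows from (iii) and admissibility. When $ne^x<2$, it follows from $\omega\le1\le2w(x)/n$. Lemma 3.7-(i) now gives (i), (ii) and, when $\alpha>1$, the Wasserstein bound.

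Finally, the Wasserstein bound implies (i) for the identity function, and hence implies (iii). ∎

#### 3.3.3 Proof of Theorem 3.3

We have $\log U(t)=V(\Lambda^{-1}(1-1/t))$ and $\Lambda^{-1}(1-1/t)=\log t+O(1/t)$. Since $t|\lambda(t)|\to\infty$, relation (2.5) is equivalent to
$$
\lim_{z\to\infty}\frac{\phi(z+x)-\phi(z)}{\lambda(e^z)}=e_r(x)\quad\text{locally uniformly in }x. \tag{3.9}
$$

Under either of the two conditions of the theorem, Theorem 3.2-(iii) holds with $\varepsilon_n=|\lambda(n)|$. We may therefore flatten $F$, which changes $\Delta_n(h)$ by $O(1/n)=o(|\lambda(n)|)$. By (3.8) and (2.7), Lemma 3.10 then applies to $F_j=F$, any sequence $z_j\to\infty$, and $\lambda_j=\lambda(e^{z_j})$.

If (3.9) holds, then (3.1) with $n_j=j$ and $z_j=\log j$ gives $\Delta_n(h)/\lambda(n)\to K_h(r)$. Conversely, this convergence implies (3.9) by Lemma 3.10-(ii) with $a=K_h(r)$. ∎

## 4 Bounds for general test functions

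### 4.1 Main results

Within $\mathscr T_\alpha$, condition (2.2) characterizes the test functions that determine the rate of convergence.

**Theorem 4.1.** *Let $h\in\mathscr T_\alpha$.*

*(i) If (2.2) holds, then for every $F\in\mathscr D_\alpha$ and every admissible rate $(\varepsilon_n)$,*
$$
\Delta_n(h)=O(\varepsilon_n)\iff\mathrm d_K(Z_n,Z)=O(\varepsilon_n).
$$

*(ii) If (2.2) fails, there exist $F\in\mathscr D_\alpha$ and an admissible rate $(\varepsilon_n)$ such that $\Delta_n(h)=O(\varepsilon_n)$ and $\mathrm d_K(Z_n,Z)/\varepsilon_n\to\infty$.*

**Example 4.2.**

1. *Powers.* For $h(x)=x^b$ with $b<\alpha$ and $b\ne0$, we have
$$
K_h(s)=\frac bs\Big(\Gamma\Big(1-\frac b\alpha\Big)-\Gamma\Big(1-\frac b\alpha+s\Big)\Big).
$$
When $b>0$, this power determines the rate by Lemma 3.8. When $-0.46\,\alpha\le b<0$, put $a:=1-b/\alpha$. Then $\Gamma'(a)<0$ and $\Gamma(a+1)>\Gamma(a)$, so $K_h$ has a zero in $(0,1)$. These negative moments do not determine the rate.

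2. *Logarithm.* For $h=\log$, we have $K_h(s)=(1-\Gamma(1+s))/s$, which vanishes at $s=1$. Thus the requirement that functions in $\mathscr C_\alpha$ be bounded near $0$ cannot be dropped from Theorem 3.2.

We turn to the Hölder distance. The function $\max(1,x)^b$ belongs to $\mathcal H_b\cap\mathscr C_\alpha$, so by Theorem 3.2 every admissible rate for $\mathrm d_{W_b}$ is also a rate for $\mathrm d_K$. In the other direction, there can be a loss.

**Theorem 4.3.** *Let $0<b<\alpha\le1$ and $r\in(0,1]$, and set*
$$
v_n:=\begin{cases}n^{-r}&\text{if }\alpha(1+r)>1,\\ n^{-r}\log n&\text{if }\alpha(1+r)=1,\\ n^{-r\alpha/(1-r\alpha)}&\text{if }\alpha(1+r)<1.\end{cases}
$$
*If $\mathrm d_K(Z_n,Z)=O(n^{-r})$, then $\mathrm d_{W_b}(Z_n,Z)=O(v_n)$. Moreover, there exists $F$ such that $\mathrm d_K(Z_n,Z)=O(n^{-r})$ and $\mathrm d_{W_b}(Z_n,Z)\asymp v_n$.*

### 4.2 Proof of Theorem 4.1

(i) The proof of Theorem 3.2 applies with two changes. The convergence $\omega(y)\to0$ is now an assumption, so Proposition 3.12 is not needed. The cost of flattening is given by the last statement of Lemma 3.6.

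(ii) We construct a continuous function $\phi$ which is constant on $(-\infty,y_0]$ and satisfies $\phi'(y)\to0$ as $y\to\infty$. For $y_0$ large we have $|\phi'|\le\theta<\gamma$, so $\phi$ defines a $\theta$-flat $F\in\mathscr D_\alpha$.

In both cases below, $\omega(y)=O(\lambda(y))$ for a function $\lambda$ which eventually decreases to $0$, while $e^y\lambda(y)$ eventually increases to infinity. Thus $\lambda_n:=\lambda(\log n)$ is an admissible rate. By (3.8) and (2.7), Lemma 3.10-(i) applies with $z_n=\log n$.

*First case: $K_h(s)=0$ for some $s=r+i\tau$ with $r\in[0,1]$.* Let $\lambda(y):=y^{-2}e^{-ry}$ if $r<1$, and $\lambda(y):=ye^{-y}$ if $r=1$. Take $\phi'(y):=\lambda(y)\cos(\tau y)$ for $y>y_0$. Then, locally uniformly,
$$
\psi_n(x)=\operatorname{Re}\big(n^{-i\tau}e_s(x)\big)+o(1).
$$
By (3.1) and dominated convergence,
$$
\frac{\Delta_n(h)}{\lambda_n}=\operatorname{Re}\big(n^{-i\tau}K_h(s)\big)+o(1)=o(1).
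$$
On the other hand, $\liminf_n\sup_{[0,1]}|\psi_n|>0$. This is clear if $\tau=0$. If $\tau\ne0$, it holds because the real and imaginary parts of $e_s$ are linearly independent on $[0,1]$.

*Second case: $\kappa_h=0$.* Let $\lambda(y):=y^{-2}$, and take $\phi(y):=y^{-2}\cos(y^2)$ for $y\ge y_0$. Then, locally uniformly,
$$
\psi_n(x)=\cos\big((\log n+x)^2\big)-\cos\big((\log n)^2\big)+o(1).
$$
Again $\liminf_n\sup_{[0,1]}|\psi_n|>0$. By (3.1) and the Riemann–Lebesgue lemma applied to $k(x)e^{ix^2}$, we have $\Delta_n(h)=o(\lambda_n)$.

In both cases, Lemma 3.7-(ii) gives $\liminf_n\mathrm d_{K,n}/\lambda_n>0$. The monotonicity properties of $\lambda$ show that $\Delta_n(h)=o(\lambda_n)$ implies $\Delta_n^*(h)=o(\lambda_n)$. We conclude by taking $\varepsilon_n:=\Delta_n^*(h)$. ∎

**Remark 4.4.** Take the distribution of the second case, but normalize its maxima by $n^{1/\alpha}$ instead of $a_n$. Then $R_n(x)$ is replaced with $\phi(\log n+x)$, and the term containing $\kappa_h$ disappears from the linearization. The same argument shows that the error is $o((\log n)^{-2})$ for *every* $h\in\mathscr T_\alpha$, while the Kolmogorov distance is at least of order $(\log n)^{-2}$. With this normalization, no function in $\mathscr T_\alpha$ determines the rate.

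### 4.3 Proof of Theorem 4.3

Let $\beta:=\gamma-r\ge0$. For every fixed $x_0\in[-\infty,\infty)$, we have
$$
\mathbb E\big[\chi(n^{-r}e^{\beta\xi})\mathbf 1_{\{\xi\ge x_0\}}\big]\asymp v_n. \tag{4.1}
$$
When $\beta<1$, this follows from $\mathbb E[e^{\beta\xi}]<\infty$. When $\beta\ge1$, split the integral at $x_n:=(r/\beta)\log n$. The lower part is of order $n^{-r}\int_0^{x_n}e^{(\beta-1)x}\,\mathrm dx$. The upper part is of order $e^{-x_n}$, because $b\beta<1$.

*Upper bound.* By Theorem 3.2, $\omega(y)=O(e^{-ry})$. We flatten $F$, at a cost of $O(1/n)$ in $\mathrm d_{W_b}$. Then $\phi$ is bounded and has a limit $\phi_\infty$ at $+\infty$, with $|\phi(y)-\phi_\infty|\le C_Fe^{-ry}$ on $\mathbb R$. Let
$$
c_n:=\phi_\infty-\phi(\ell_n)+\gamma(\log n-\ell_n)=O(n^{-r}).
$$
By (2.6),
$$
|Z_n-e^{c_n}Z|=e^{c_n}Z\,\big|e^{\phi(\log n+\xi)-\phi_\infty}-1\big|\le C_Fn^{-r}e^{\beta\xi}.
$$
Hence $\mathrm d_{W_b}(Z_n,e^{c_n}Z)=O(v_n)$ by (4.1). Since $|h(x)-h(0)|\le x^b$ for $h\in\mathcal H_b$, we also have
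$$
\mathrm d_{W_b}(e^{c_n}Z,Z)\le\int_{\mathbb R}e^{b\gamma x}|p(x-\alpha c_n)-p(x)|\,\mathrm dx=O(|c_n|)=O(v_n).
$$

*Lower bound.* Let $F$ be any distribution carried by $S:=\{i^{\gamma/r}:i=1,2,\dots\}$ such that $a_n\asymp n^\gamma$. Since $\chi$ is increasing and subadditive, the function
$$
h_n(x):=\chi\big(\operatorname{dist}(x,S/a_n)\big)
$$
belongs to $\mathcal H_b$. Clearly $h_n(Z_n)=0$ a.s.

The points $u_i:=i^{\gamma/r}/a_n$ satisfy $u_{i+1}\le2^{\gamma/r}u_i$ and
$$
u_{i+1}-u_i\asymp\frac{u_i}i\asymp n^{-r}u_i^{1-r\alpha},
$$
uniformly in $i$ and $n$. On the middle half of $[u_i,u_{i+1}]$ we have $h_n\ge\chi(u_{i+1}-u_i)/4$. When $u_i\ge1$, this middle half carries at least a fixed proportion of the Fréchet mass of the interval. Summing over $i$, we see that $\mathbb E[h_n(Z)]$ is bounded below by a constant multiple of
$$
\mathbb E\big[\chi(n^{-r}Z^{1-r\alpha})\mathbf 1_{\{Z\ge2^{\gamma/r}\}}\big].
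$$
Since $Z^{1-r\alpha}=e^{\beta\xi}$, this is of order $v_n$ by (4.1).

It remains to take $V(y):=(\gamma/r)\log\lceil e^{ry}\rceil$. This distribution is carried by $S$ and satisfies $0\le\phi(y)\le(\gamma/r)e^{-ry}$. Hence $a_n\asymp n^\gamma$, and $\mathrm d_{K,n}=O(n^{-r})$ by Theorem 3.2. ∎

**Remark 4.5.** The loss persists under second-order regular variation. Given $\alpha<1$, choose $r\in(0,1]$ with $\alpha(1+r)<1$, and then $r'$ with $r\alpha/(1-r\alpha)<r'<r$. Let
$$
V(y):=\frac\gamma r\log\big\lceil e^{ry}+e^{(r-r')y}\big\rceil.
$$
Then $\phi(y)\sim(\gamma/r)e^{-r'y}$, so (3.9) holds with index $r'$. Thus $\bar F\in2\mathrm{RV}_{-\alpha,-r'\alpha}$ and $|A(a_n)|\asymp n^{-r'}=o(v_n)$. The lower bound above applies to this $F$. Consequently, for every $\alpha<1$, second-order regular variation alone does not imply $\mathrm d_{W_b}(Z_n,Z)=O(1/n+|A(a_n)|)$.

## References

[BDV21] B. Bobbia, C. Dombry and D. Varron. The coupling method in extreme value theory. *Bernoulli*, 27, 2021. arXiv:1912.03155.

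[BGT87] N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[BT80] N. H. Bingham and J. L. Teugels. Mercerian and Tauberian theorems for differences. *Math. Z.*, 170, 1980.

[CP26] B. Costacèque and N. Privault. Convergence rates for the extreme value theorem via Stein's method. arXiv preprint, August 2026.

[dHF06] L. de Haan and A. Ferreira. *Extreme Value Theory: An Introduction*. Springer, 2006.

[dHR96] L. de Haan and S. Resnick. Second-order regular variation and rates of convergence in extreme-value theory. *Ann. Probab.*, 24:97–124, 1996.

[DS76] D. Drasin and D. F. Shea. Convolution inequalities, regular variation and exceptional sets. *J. Analyse Math.*, 29, 1976.

[Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, 1971.

[GRS64] I. Gelfand, D. Raikov and G. Shilov. *Commutative Normed Rings*. Chelsea, 1964.

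[Hal83] P. Hall. Sets which determine the rate of convergence in the central limit theorem. *Ann. Probab.*, 11, 1983.

[MPS25] P. Mansanarez, G. Poly and Y. Swan. Stein's method for Fréchet approximation: a regularly varying functions approach. arXiv:2510.14016, 2025.

[NP15] I. Nourdin and G. Peccati. The optimal fourth moment theorem. *Proc. Amer. Math. Soc.*, 143, 2015.

[OR88] E. Omey and S. T. Rachev. On the rate of convergence in extreme value theory. *Theory Probab. Appl.*, 33, 1988.

[OW88] E. Omey and E. Willekens. $\pi$-variation with remainder. *J. London Math. Soc. (2)*, 37:105–118, 1988.

[Pic68] J. Pickands III. Moment convergence of sample extremes. *Ann. Math. Statist.*, 39:881–889, 1968.

[PN12] Z. Peng and S. Nadarajah. Convergence rates for the moments of extremes. *Bull. Korean Math. Soc.*, 49, 2012.

[Smi82] R. L. Smith. Uniform rates of convergence in extreme-value theory. *Adv. Appl. Probab.*, 14:600–622, 1982.

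[SMT11] S. A. Stoev, G. Michailidis and M. S. Taqqu. Estimating heavy-tail exponents through max self-similarity. *IEEE Trans. Inform. Theory*, 57, 2011. arXiv:math/0609163.
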